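# Bus Routing with Bounded Speed Ratio: A Doubling-Dimension Dichotomy for Approximating Travel Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The Multi Bus Stop Problem asks for a route with $k$ stops that serves agents with individual origins, destinations, and walking times. Minimizing their total travel time is NP-hard even on stars. We determine when it can be approximated arbitrarily well, provided that on every edge each agent's speed is within a factor $\rho$ of the speed of the bus. No other restriction is placed on the agents.

We give a randomized $(1+\varepsilon)$-approximation whose running time is a polynomial times a function of $\varepsilon$, $\rho$, and the doubling dimension of the network. Conversely, if $\rho$ is a large constant, then *every* network of large doubling dimension carries hard instances, even with identical agents. We obtain a dichotomy. Fix $\rho>1$ and a class of metric spaces. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the networks that embed into this class with distortion at most $4$ admit a randomized approximation scheme if and only if the class has bounded doubling dimension. Under the same assumption, the bound on $\rho$ cannot be dropped. Finally, on arbitrary networks and for fixed $\rho$ and $\varepsilon$, we reach $1+\varepsilon$ times the optimum in polynomial time using $O(k\log(2\rho/\varepsilon))$ stops.

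## 1 Introduction

Suppose that a transit authority can afford one new bus line with $k$ stops. It knows where its customers want to go and how fast each of them moves along each street. Once the line exists, the customers will board and leave wherever it suits them best. The authority wants to minimize their total travel time. This is an instance of the following problem.

> **Multi Bus Stop Problem (MBSP)**
> **Input:** A graph $G=(V,E)$ with bus weights $w_b$, a set $A$ of agents $a=(s_a,t_a,w_a)$, and an integer $k$.
> **Task:** Find a sequence of $k$ stops of minimum cost.

Reza et al. [18] introduced a first version of the problem. Proissl and Koch [17] studied routes with many stops when each agent's boarding and exit indices are prescribed. Deltl, Komusiewicz, Rostalsky, Schröder, and Staus [7] let the agents choose their stops, and asked which combinations of network and agent model are tractable. Two of their objectives measure total travel time. Under $f_{\text{time}}$ every agent must visit a stop, while under $g_{\text{time}}$ an agent may also walk directly.

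For these two objectives their answers are mostly negative. Both are NP-hard and W[1]-hard for $k$ on stars with identical agents, and on paths with individual agents. Their polynomial cases all require the bus to be exactly as fast as walking. A planner, however, would be content with a nearly optimal route. We therefore ask the question of Deltl et al. for approximation schemes.

### 1.1 Our Results

Two quantities govern the answer. The first is the doubling dimension $D$ of the bus distances. It is bounded for paths, and for networks whose travel times are within a constant factor of Euclidean distances in the plane. The second describes the agents, for which we use two models.

- **Speed ratio $\rho$:** each agent has its own weights, subject only to $w_b/\rho\le w_a\le\rho\, w_b$.
- **$\rho$-proportional:** all agents have the weights $w_a=\rho\,w_b$.

For example, the New York case study in [7] has speed ratio $2$. Table 1 lists our results. Except for its last row, they hold for both objectives.

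| Networks | Agents | Result | |
|---|---|---|---|
| dimension $D$ | ratio $\rho$ | randomized $(1+\varepsilon)$-approximation in time $F(D,\rho,\varepsilon)\cdot\mathrm{poly}$ | Thm 7 |
| any one of large dimension $D$ | proportional, $\rho$ fixed | encodes 3-SAT formulas of length $2^{\Omega(D)}$ with gap $\Omega(\rho)$ | Thm 5 |
| stars | proportional, $\rho$ fixed | best ratio is $\Theta(\rho)$, unless $\mathrm P=\mathrm{NP}$ | Cor 6 |
| grids of some fixed dimension | proportional, $\rho$ unbounded | polynomial inapproximability, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ | Cor 6 |
| all | fixed ratio $\rho$ | ratio $1+\varepsilon$ with $O(k\log(2\rho/\varepsilon))$ stops | Thm 14 |
| all ($g_{\text{time}}$) | fixed ratio $\rho$ | $1-1/e$ of the optimal time savings, up to an additive $\varepsilon\,\mathrm{OPT}$ | Thm 14 |

*Table 1: Approximability of the time objectives.*

The main consequence is the dichotomy stated in the abstract (Theorem 12). There is also a version without distortion (Corollary 13). For an arbitrary family of networks and a large constant $\rho$, it places the threshold at $D\approx\log\log n$, up to a factor $\log\log\log n$ and under a circuit assumption for 3-SAT. Here bus routing differs from $k$-Median, for which low dimension is sufficient but not necessary: $k$-Median is polynomial on all trees [20].

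The main difficulty for the algorithm is that a stop has no value on its own. Its value depends on the other stops and on their order, and one stop can serve trips of very different lengths. We build the route from small scales to large ones. A finished partial route is treated as a single stop on the next scale. The dynamic program then only has to know *how many* partial routes a region supplies.

### 1.2 Further Related Work

Bullinger, Elkind, and Latifian [5] minimize total travel time in polynomial time on a line with proportional speeds. Aziz et al. [3] study fair stop placement in general metrics and show that minimizing total cost is NP-hard there. Bullinger, Elkind, and Köck [4] speed up individual edges instead of choosing a route. The Hub Line Location Problem [15] is close to $g_{\text{time}}$ with proportional agents and has been attacked by integer programming. We know of no earlier approximation scheme for the time objectives on networks where the order of the stops has to be chosen.

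If $s_a=t_a$ and $w_a=w_b$ for all agents, then $f_{\text{time}}$ is $k$-Median. Approximation schemes for this case in doubling metrics are due to Friggstad et al. [10] and Cohen-Addad, Feldmann, and Saulpic [6]; see also [8]. We use Talwar's decomposition [19] and the shifting technique [11]. From [6] we take the idea of exchanging badly cut centers of an approximate solution into the optimum. Our main reduction uses a girth amplification in the spirit of the sparse incomparability lemma [16], and ball growing [2]. The greedy analysis in Section 5 is the one for budgeted coverage [13].

## 2 Preliminaries

**Networks and Agents.** A *network* is a connected graph $G=(V,E)$ with rational bus weights $w_b$. Its encoding length is $n$, and that of the whole instance is $|I|$. Let $d$ and $d_a$ be the shortest-path distances under $w_b$ and $w_a$. Speed ratio $\rho\ge1$ implies $d/\rho\le d_a\le\rho d$. Edges of bus weight zero are then free for everybody, and we contract them. So $d$ is a metric, the *bus metric*. We assume $|V|\ge2$ and $\varepsilon\in(0,1]$.

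**Bus Routes and Objective Functions.** A *route* is a sequence $B=(v_1,\dots,v_k)$ of vertices, with repetitions allowed. Its entries are the *stops*, so different stops may lie at the same vertex. The *time* of the $i$th stop is $\sum_{j<i}d(v_j,v_{j+1})$. The *ride time* $\pi_B(x,y)$ is the absolute difference of the times of stops $x$ and $y$. It is at least $d(x,y)$. Following [7], the cost of agent $a$ under $f_{\text{time}}$ is
$$\mathrm{cost}_a(B)=\min_{x,y}\ \bigl(d_a(s_a,x)+\pi_B(x,y)+d_a(y,t_a)\bigr),$$
where $x=y$ is allowed. Under $g_{\text{time}}$ the minimum also includes $d_a(s_a,t_a)$. The cost of $B$ is $\sum_a\mathrm{cost}_a(B)$, and $\mathrm{OPT}$ is the least cost of a route with $k$ stops.

Attaching stops to either end of a route increases no agent's cost. Deleting stops increases no ride time between the remaining stops. Hence routes with at most $k$ stops are as good as routes with exactly $k$, and we may assume $k\le2|A|$.

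**Doubling Dimension.** The *doubling dimension* of a metric is the least $D$ such that every ball is covered by at most $2^D$ balls of half its radius. Passing to a subspace, or distorting distances by a constant factor, increases it by at most a constant factor.

**Lemma 1.** *In a finite metric of doubling dimension $D$, one can find in polynomial time a set of between $2^D$ and $4^D$ points whose pairwise distances differ by a factor of at most $4$.*

*Proof.* For each point $v$ and each distance $r>0$ from $v$, take a maximal set with pairwise distances above $r/2$ in the ball of radius $r$ around $v$. The balls of radius $r/2$ around this set cover the ball, so the largest of these sets has at least $2^D$ points. The ball is also covered by $4^D$ balls of radius $r/4$, each containing at most one point of the set. ∎

In particular, algorithms may assume that $D$ is known up to a factor of $2$.

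**Lemma 2** (Talwar [19]). *There is a constant $c_0\ge1$ with the following property. Given a finite metric of doubling dimension at most $D$ and minimum distance above $1$, one can sample in polynomial time nested partitions $\mathcal P_0,\mathcal P_1,\dots$ such that:*

1. *the parts of $\mathcal P_j$ have diameter at most $2^j$, and $\mathcal P_j=\{V\}$ once $2^j$ is at least the diameter;*
2. *each part of $\mathcal P_{j+1}$ is a union of $2^{O(D)}$ parts of $\mathcal P_j$;*
3. *$\mathcal P_j$ separates two points $u,v$ with probability at most $c_0D\,d(u,v)/2^j$.*

**Approximation Schemes.** A *randomized PTAS* runs in polynomial time for each fixed $\varepsilon$. With probability at least $1/2$, it returns a route with $k$ stops and cost at most $(1+\varepsilon)\mathrm{OPT}$.

## 3 Hardness on Networks of Large Dimension

If we may design both the network and the individual weights, then a short reduction excludes an approximation scheme for every $\rho>1$.

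**Proposition 3.** *Fix a rational $\rho>1$ and $\varepsilon>0$, and let $\gamma=\min\{1/2,\,1-1/\rho\}$. For both objectives, it is NP-hard to distinguish*
$$\mathrm{OPT}\le(2-\gamma)|A|\qquad\text{from}\qquad\mathrm{OPT}\ge\bigl(2-(1-1/e+\varepsilon)\gamma\bigr)|A|.$$
*This holds on graphs $K_{2,N}$ with unit bus weights, speed ratio $\rho$, and $d_a(s_a,t_a)=2$ for all agents.*

*Proof.* By Feige [9], it is NP-hard to distinguish whether $\kappa$ sets of a set system cover all elements, or any $\kappa$ sets cover at most a fraction $1-1/e+\varepsilon/2$. We may assume that $\kappa\ge2/\varepsilon$ and that every element lies in a set.

Take vertices $s$ and $t$, and a common neighbor $v_T$ for each set $T$. Each element $a$ is an agent from $s$ to $t$. Its weight on $\{s,v_T\}$ is $1-\gamma$ if $a\in T$ and $1$ otherwise. Its weight on $\{v_T,t\}$ is $1+\gamma$. Let $k=3\lceil\kappa/2\rceil$.

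Given a cover, concatenate triples $(v_T,t,v_{T'})$ containing all its sets. Every agent then pays at most $2-\gamma$.

Conversely, a trip with more than two edges has at least four, and so costs at least $2$. Thus agent $a$ pays less than $2$ only if $t$ and some $v_T$ with $a\in T$ are consecutive on the route, and then it pays $2-\gamma$. At most $2k/3\le\kappa+1$ sets appear next to $t$. They cover at most $1+1/\kappa$ times as many elements as the best $\kappa$ sets. ∎

We now prove a much stronger statement for large $\rho$: the network may be prescribed, the agents are identical, and the gap is $\Omega(\rho)$. We start from Independent Set in graphs of large girth. Let $\alpha$ denote the independence number.

**Lemma 4.** *There is an integer $p\ge2$ with the following property. Given a 3-CNF formula of length $m$ and an integer $g$, one can compute in time $(m2^g)^{O(1)}$ a connected graph $\Gamma$ and a number $\nu\ge8$ such that:*

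- *$\Gamma$ has maximum degree at most $p$ and girth above $g$, and $\nu\le|V(\Gamma)|\le p\nu$;*
- *$\alpha(\Gamma)\ge\nu$ if the formula is satisfiable, and $\alpha(\Gamma)\le\nu/8$ otherwise.*

*The construction succeeds with probability at least $9/10$. For fixed $g$ it is deterministic.*

*Proof.* By [1], for some constant $p_0$, 3-SAT reduces to distinguishing $\alpha(\Gamma_0)\ge\kappa$ from $\alpha(\Gamma_0)\le\kappa/32$ in graphs $\Gamma_0$ of maximum degree at most $p_0$. With $n_0=|V(\Gamma_0)|$, we may assume $n_0/(p_0+1)\le\kappa\le n_0$. Color the edges of $\Gamma_0$ properly with $2p_0$ colors, and let $\eta=1/(32(p_0+1))$.

For arbitrarily large constants $z$, the construction of [14] gives in time $2^{O(g)}$ a $z$-regular graph $\Lambda$ of girth above $g$ in which all eigenvalues but the largest have absolute value at most $2\sqrt z$. Let $N=|V(\Lambda)|$, and call a vertex set *large* if it has at least $\eta N$ elements. For $z\ge16/\eta^2$, the expander mixing lemma gives at least $z\eta^2N/4$ edges between any two large sets.

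Color the edges of $\Lambda$ uniformly at random with the same $2p_0$ colors. The probability that some color is missing between some two large sets is at most $2p_04^N\exp(-z\eta^2N/(8p_0))$. This is below $1/10$ for a large constant $z$. For fixed $g$, we hard-wire a good coloring.

On $V(\Gamma_0)\times V(\Lambda)$, join $(u,x)$ and $(v,y)$ if $uv$ and $xy$ are edges of the same color. As the coloring of $\Gamma_0$ is proper, different neighbors of a vertex have different second coordinates. So the degree is at most $z$, and every cycle projects to a closed non-backtracking walk in $\Lambda$. Hence the girth exceeds $g$. To obtain $\Gamma$, pick one vertex from each component and join these vertices by a path. This creates no cycle and at most halves the independence number. Put $\nu=\kappa N/2$ and $p=z+2$.

An independent set $J_0$ of $\Gamma_0$ gives the independent set $J_0\times V(\Lambda)$ of the product. So $\alpha(\Gamma)\ge\nu$ in the satisfiable case.

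Conversely, let $J$ be independent in $\Gamma$. The vertices $u$ for which $\{x:(u,x)\in J\}$ is large are independent in $\Gamma_0$. In the unsatisfiable case, therefore, $|J|\le\kappa N/32+\eta Nn_0\le\nu/8$. ∎

**Theorem 5.** *There is an integer $c$ with the following property. Suppose we are given a 3-CNF formula of length $m$, a rational $\rho\ge2$, any network, and a set $U$ of at least $(m\rho)^c$ of its vertices whose pairwise bus distances differ by a factor of at most $\Phi$. Scale the smallest of these distances to $1$. Then one can compute in polynomial time $\rho$-proportional agents $A$ and an integer $k$ such that, for both objectives,*

- *$\mathrm{OPT}\le c\,\Phi|A|$ if the formula is satisfiable;*
- *$\mathrm{OPT}\ge\rho|A|/c$ otherwise.*

*The reduction succeeds with probability at least $9/10$. For fixed $\rho$ it is deterministic.*

By Lemma 1, every network contains a set with $|U|\ge2^D$ and $\Phi=4$.

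*Proof.* The agents will be the edges of a graph $Q$. A route needs about one stop per edge that it serves, and it saves one stop for each short cycle that it serves in one piece. We let these cycles overlap according to $\Gamma$.

Apply Lemma 4 with a value $g=O(\log\rho)$ fixed below. For each $v\in V(\Gamma)$, take a cycle $C_v$ with $2p$ edges, which are alternately *private* and *shareable*. For each edge $uv$ of $\Gamma$, identify a shareable edge of $C_u$ with one of $C_v$, using no edge twice. The resulting graph $Q$ is simple and connected, and has maximum degree at most $3$. Its number $\mu$ of edges satisfies $\nu\le\mu\le\lambda\nu$, where $\lambda=2p^2$.

Since $Q$ has $(m\rho)^{O(1)}$ vertices, we can identify them with distinct vertices of $U$. Create one agent for each edge of $Q$, travelling between its ends, and set
$$k=\lceil\mu-3\nu/4\rceil .$$

**Satisfiable case.** Take an independent set $J$ of $\Gamma$ with $|J|\ge\nu$. Partition $E(Q)$ into *atoms*: the cycles $C_v$ with $v\in J$, and the single remaining edges. Call two atoms adjacent if they share a vertex. This defines a connected graph of degree at most $4p$.

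From a rooted spanning tree of this graph, repeatedly cut off a lowest subtree with at least $8\lambda$ atoms. We obtain connected groups of $O(1)$ atoms each. There are at most $\mu/(8\lambda)+1\le\nu/4$ groups.

A group with $j$ edges that contains $j'$ of the chosen cycles has at most $j-j'+1$ vertices. List the vertices of each group and concatenate the lists. This route has at most $\mu-\nu+\nu/4\le k$ stops. Every agent finds both of its endpoints within one list, and so pays $O(\Phi)$.

**Unsatisfiable case.** Fix a route with $k$ stops. Call an agent *fast* if it pays less than $\rho/4$. A fast agent does not walk directly. It boards and leaves at distance less than $1/4$ from its respective endpoints.

Replace each stop at distance less than $1/4$ from a vertex of $Q$ by that vertex. Delete all other stops, and merge equal consecutive entries. This gives a word over $V(Q)$ of length at most $k$. The bus needs time more than $1/2$ from one letter to the next. Thus for each fast agent we can choose a *link* between two positions that carry its endpoints and are less than $\rho/2$ apart. Let $L$ be the graph of positions and links. Its degree is at most $3$, and its balls of radius $r$ have at most $\rho r+1$ vertices.

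Let $\xi=1/(12\lambda)$. In the remaining part of $L$, repeatedly grow a ball until one more step would increase its size by a factor of at most $1+\xi$. Remove this ball as a *cluster*. Its radius $r$ satisfies $(1+\xi)^r\le\rho r+1$, so $r\le r_0$ for some integer $r_0=O(\log\rho)$. At most $3\xi k\le\nu/4$ links join different clusters. We fix $g=2r_0+3$.

Each cluster $X$ maps onto a connected subgraph $Q_X$ of $Q$ of radius at most $r_0$. Distinct links map to distinct edges, so these subgraphs are edge-disjoint. Let $b_X$ be the dimension of the cycle space of $Q_X$ over $\mathbb F_2$. Then $X$ contains at most $|X|-1+b_X$ links.

*Claim.* $\sum_Xb_X\le2\alpha(\Gamma)$.

*Proof of the claim.* Let $T_X$ be the set of all $v$ such that $C_v$ meets $Q_X$. Two cycles meet only if their indices are equal or adjacent in $\Gamma$. So $T_X$ lies in a ball of radius $r_0+1$ in $\Gamma$, and by the girth bound it induces a forest. The cycles $C_v$ with $v\in T_X$ are thus glued along edges in a forest pattern, and the cycle space of their union has dimension $|T_X|$. They are linearly independent because of their private edges, so they form a basis.

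Let $Z_X$ be the set of all $v\in T_X$ such that $C_v$ occurs in the expansion of some element of the cycle space of $Q_X$. Then $b_X\le|Z_X|$. If $v\in Z_X$, then $Q_X$ contains the private edges of $C_v$. Hence the sets $Z_X$ are disjoint.

Moreover, if $u\in Z_X$ has a neighbor $v\notin Z_X$, then the common edge of $C_u$ and $C_v$ cannot cancel, and so it lies in $Q_X$. Since the graphs $Q_X$ are edge-disjoint, no edge of $\Gamma$ joins two different sets $Z_X$. Their union therefore induces a forest, and has at most $2\alpha(\Gamma)$ vertices. ◇

Consequently, the number of fast agents is at most $\nu/4+(k-1)+\nu/4\le\mu-\nu/4$. At least $\mu/(4\lambda)$ agents pay at least $\rho/4$ each. ∎

**Corollary 6.** *For both objectives and $\rho$-proportional agents, the following hold.*

1. *For fixed $\rho\ge2$, no ratio below $\rho/c^2$ can be achieved on stars in polynomial time, unless $\mathrm P=\mathrm{NP}$. Ratio $\rho+12$ can be achieved on all networks.*
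2. *If $\rho$ is part of the input, there are constants $D_0$ and $\gamma>0$ such that ratio $|I|^\gamma$ cannot be achieved in polynomial time on $D_0$-dimensional grids with unit bus weights, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Proof.* (1) For the lower bound, let $U$ be the leaves of a star with unit bus weights. For the upper bound, take as stops a $6$-approximate $k$-median solution $S$ for the points $s_a$ [12]. The cost is at most $\rho\sum_a\bigl(d(s_a,t_a)+2d(s_a,S)\bigr)\le\rho\,\mathrm{OPT}+12\,\mathrm{OPT}$.

(2) Take $\rho=m$ and $D_0=4c$, and let $U$ be the whole grid with side $\lceil\sqrt m\rceil$. Then $\Phi=O(\sqrt m)$. The gap is $\Omega(\sqrt m)$, and $|I|=m^{O(1)}$. ∎

## 4 Minimizing Time on Networks of Small Dimension

We have seen that large dimension and large speed ratio each cause hardness on their own. We now show that bounding both is enough.

**Theorem 7.** *For $f_{\text{time}}$ and for $g_{\text{time}}$, on instances with speed ratio $\rho$ and bus metric of doubling dimension $D$, a route with $k$ stops and cost at most $(1+\varepsilon)\mathrm{OPT}$ can be found with probability at least $1/2$ in time*
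$$2^{(2D\rho/\varepsilon)^{O(D\rho^2/\varepsilon)}}\cdot|I|^{O(1)}.$$

We first introduce a coarse description of a route, called a plan. We then show that a best plan can be computed, and that some plan is nearly optimal.

### 4.1 Scales and Portals

Let $\delta\in(0,1/6]$, and let $K\ge1/\delta^2$ be a power of two. Put $H=\lceil2\log_2K/\delta\rceil$ and $\beta=2^H$. Scale all weights so that distinct vertices have bus distance at least $\beta$. Choose $\theta\in\{0,\dots,H-1\}$ uniformly at random, and let
$$\Delta_i=2^{\theta+iH}\qquad(0\le i\le h),$$
where $h$ is least such that $2^{hH}$ is at least $3k$ times the diameter.

For $\beta\le u\le2^{hH}$, let $\mathrm{lev}(u)\ge1$ be the least $i$ with $\Delta_i\ge u$. Call $u$ *clear* if $K\Delta_{i-1}\le u\le\Delta_i/K$ for $i=\mathrm{lev}(u)$.

We divide both space and time at these scales, using independent randomness.

- The *cells* of level $i$ are the parts of $\mathcal P_{\theta+iH}$ from Lemma 2. Those of level $0$ are singletons, and the only one of level $h$ is $V$. The *children* of a cell are the cells of the next lower level that it contains. Their number is at most some $M=2^{O(DH)}$, and we take $M\ge\beta$.
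- The *windows* of level $i$ are the intervals $[\zeta+j\Delta_i,\zeta+(j+1)\Delta_i)$ for $j\in\mathbb Z$, where $\zeta$ is uniform in $[0,\Delta_h)$. They are used only in the analysis.

Consider a subsequence of a route, where each stop keeps its original time. A *block* of level $0$ is a single stop. A block of level $i\ge1$ is a maximal run of consecutive stops that lie in one cell and one window of level $i$. It is a union of blocks of level $i-1$, its *sub-blocks*. The *head* of a block is its first stop.

In each block of level $i\ge1$ we select some sub-blocks as *portals*. The first sub-block is a portal. A later one is a portal if its head comes at least $\Delta_{i-1}/\delta$ time units after the head of the previous portal.

**Lemma 8.**

1. *A fixed number $u$ is clear with probability at least $1-\delta$.*
2. *A block of level $i\ge 1$ has at most $\beta$ portals. Each of its stops is within time $2\Delta_{i-1}/\delta$ of the head of a portal.*
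3. *If $u$ is clear and $i=\mathrm{lev}(u)$, then $\Delta_{i-1}/\delta\le\delta u$.*

*Proof.* (1) If $u$ is not clear, then some $\Delta_j$ lies in $(u/K,Ku)$. This interval contains at most $2\log_2K$ powers of two. Each of them is a $\Delta_j$ with probability at most $1/H$.

(2) There are at most $\delta\beta+1\le\beta$ portals. A stop is within time $\Delta_{i-1}$ of the head of its sub-block, which is within time $\Delta_{i-1}/\delta$ of the head of a portal.

(3) This follows from $K\ge1/\delta^2$. ∎

For the rest of this section, let $\delta=\varepsilon/(2100\rho^2)$, and let $K$ be the least power of two with $K\ge5c_0D\rho^2/\delta^2$. Then $M=(2D\rho/\varepsilon)^{O(D\rho^2/\varepsilon)}$.

### 4.2 Computing a Best Plan

For vertex sets $Y$ and $Y'$, let $\bar d(Y,Y')$ be the *largest* distance between a vertex of $Y$ and a vertex of $Y'$. Define $\bar d_a$ in the same way.

Let $X$ be a cell of level $i\ge1$. A *line* of $X$ is a sequence $(Y_1,\dots,Y_\ell)$ of $\ell\ge2$ children of $X$, with repetitions allowed, whose *length*
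$$\sum_{j<\ell}\bigl(\bar d(Y_j,Y_{j+1})+4\Delta_{i-1}\bigr)$$
is at most $2\Delta_i$. In particular, $\ell\le\beta$. A *segment* is a contiguous part of a line with at least two entries, read in either direction. Its length is given by the same formula.

A *plan* places between $1$ and $k$ stops at vertices, possibly several at one vertex, and selects at most $M^2$ lines of each cell of positive level. A cell is *occupied* if it contains a stop. The *supply* $\sigma(X)$ of a cell of level $0$ is its number of stops. At higher levels,
$$\sigma(X)=\sum_{Y\text{ child of }X}\sigma(Y)-\sum_{\text{selected lines }(Y_1,\dots,Y_\ell)\text{ of }X}(\ell-1).$$
We require that each child $Y$ occurs at most $\sigma(Y)$ times in total in the selected lines of $X$.

Next, we assign a value to a plan. For $f_{\text{time}}$, compute beforehand a $6$-approximate $k$-median solution $S$ for the points $s_a$ in the metric $d$ [12]. Let $c_a\in S$ be a center nearest to $s_a$. For $g_{\text{time}}$, let $c_a=s_a$. In both cases put
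$$r_a=d(s_a,t_a)+d(s_a,c_a).$$
The *home* of $a$ is the lowest cell that contains $c_a$, has a level $j\ge1$ with $\Delta_j\ge r_a$, and, for $f_{\text{time}}$ only, is occupied. The *estimate* $\mathrm{est}_a$ is the least of the following numbers:

- **(E1)** $\bar d_a(s_a,Y)+\bar d_a(Y,t_a)$, for an occupied child $Y$ of the home;
- **(E2)** $\bar d_a(s_a,Y)+L+\bar d_a(Y',t_a)$, for a segment of length $L$ from $Y$ to $Y'$ of a selected line of the home;
- **(E3)** $d_a(s_a,t_a)$, for $g_{\text{time}}$ only.

The *value* of the plan is $\sum_a\mathrm{est}_a$.

**Lemma 9.** *From a plan one can construct in polynomial time a route with at most $k$ stops whose cost is at most the value of the plan.*

*Proof.* Working upwards, we arrange the stops of each cell $X$ of level $i$ into exactly $\sigma(X)$ nonempty partial routes, each of duration at most $2\Delta_i$. At level $0$, each stop is a partial route.

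For each selected line $(Y_1,\dots,Y_\ell)$ of $X$, take one unused partial route from each entry $Y_j$, and concatenate these in order. The supply requirement guarantees that enough are available. For $j<j'$, the ride time from any stop of the $j$th piece to any stop of the $j'$th piece is at most
$$(j'-j+1)\cdot2\Delta_{i-1}+\sum_{j\le l<j'}\bar d(Y_l,Y_{l+1}).$$
This is at most the length of the corresponding segment. In particular, the new partial route has duration at most $2\Delta_i$. Unused partial routes are passed on unchanged, so $X$ has $\sigma(X)$ of them.

Finally, concatenate the partial routes of the top cell. No partial route is ever split, so the ride times above are preserved. Each number in (E1)–(E3) is therefore an upper bound on the cost of an available trip. ∎

**Lemma 10.** *A plan of minimum value can be computed in time $2^{O(M^4)}|I|^{O(1)}$.*

*Proof.* The *configuration* of a cell consists of its set of occupied children and its selected lines. A cell has at most $M^{M+1}$ lines, and hence $2^{O(M^4)}$ configurations.

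The configuration of a cell $X$ determines which agents have home $X$. For $g_{\text{time}}$, the homes do not depend on the plan at all. For $f_{\text{time}}$, a cell $X\ni c_a$ of level $j\ge1$ is the home of $a$ exactly if both of the following hold:

- $X$ is occupied and $\Delta_j\ge r_a$;
- $j=1$, or $\Delta_{j-1}<r_a$, or the child containing $c_a$ is unoccupied.

The configuration also determines the estimates of these agents.

Let $T[X,k',\sigma']$ be the least total estimate of the agents whose home is $X$ or a descendant of $X$, given that $X$ contains $k'$ stops and has supply $\sigma'$. Here $0\le\sigma'\le k'\le k$. At level $0$, the entry is $0$ if $k'=\sigma'$ and $\infty$ otherwise.

At higher levels, we try every configuration. For each child $Y$ we must choose an entry $T[Y,k_Y,\sigma_Y]$. It must have $k_Y>0$ exactly if $Y$ is marked as occupied, and $\sigma_Y$ must be at least the number of occurrences of $Y$ in the selected lines. These choices interact only through $\sum k_Y$ and $\sum\sigma_Y$. So we can process the children one at a time while recording the two partial sums.

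There are at most $(h+1)|V|$ cells. The optimum is the least entry of the top cell with $k'\ge1$. ∎

### 4.3 A Nearly Optimal Plan Exists

**Lemma 11.** *The expected minimum value of a plan is at most $(1+\varepsilon/2)\mathrm{OPT}$.*

*Proof.* Fix an optimal route $B$ with exactly $k$ stops, and let $\mathrm{OPT}_a=\mathrm{cost}_a(B)$. For $f_{\text{time}}$, let $e_c$ be the distance from a center $c$ to its nearest stop of $B$, and let $u_a=r_a+e_{c_a}$. For $g_{\text{time}}$, let $u_a=r_a$. These numbers do not depend on the random choices. They satisfy
$$\mathrm{OPT}_a\le2\rho u_a\qquad\text{and}\qquad\sum_au_a\le14\rho\,\mathrm{OPT}.\tag{1}$$
For the first bound, the agent can walk via the stop nearest to $c_a$, or directly in the case of $g_{\text{time}}$. For the second, note that $d(s_a,t_a)\le\rho\,\mathrm{OPT}_a$. For $f_{\text{time}}$ we also have $d(s_a,B)\le\rho\,\mathrm{OPT}_a$ and $u_a\le d(s_a,t_a)+2d(s_a,c_a)+d(s_a,B)$, while $\sum_ad(s_a,c_a)\le6\sum_ad(s_a,B)$.

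**Step 1: exchanging stops.** This step applies only to $f_{\text{time}}$. For $g_{\text{time}}$, all stops of $B$ survive.

Assign each stop of $B$ to a nearest center in $S$. Give each center $c$ a *partner* stop $\phi(c)$ as follows. If some stops are assigned to $c$, take the one closest to $c$. The remaining centers get distinct remaining stops, which is possible because $|S|\le k$. Thus $\phi$ is injective.

For a center $c$, let $c'$ be the center to which its nearest stop is assigned. Then $d(c,c')\le2e_c$ and $d(c,\phi(c'))\le3e_c$. Call $c$ *bad* if $e_c>0$ and at least one of the following holds:

- $e_c$ is not clear;
- $c$, $c'$, and $\phi(c')$ do not lie in one cell of level $\mathrm{lev}(e_c)$.

By Lemmas 2 and 8, a center is bad with probability at most $\delta+5c_0D/K\le2\delta$.

For each bad center $c$, delete the stop $\phi(c)$ and place an extra stop at $c$. The number of stops remains $k$, and each stop of $B$ survives with probability at least $1-2\delta$. Furthermore, for every center $c$, either $\phi(c')$ survives or there is an extra stop at $c'$.

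**Step 2: selecting lines.** The plan uses the surviving stops and the extra stops. Form the blocks of the subsequence of surviving stops.

A block of level $i$ with at least two portals yields a *candidate*: the sequence of the cells of level $i-1$ that contain its portals. Suppose that the heads of two consecutive portals are $\tau\ge\Delta_{i-1}/\delta$ time units apart. Then they contribute at most
$$\tau+6\Delta_{i-1}\le(1+6\delta)\tau\tag{2}$$
to the length. So the candidate has length at most $(1+6\delta)\Delta_i\le2\Delta_i$, and it is a line.

In each cell, consider every pair of children that is joined by a segment of a candidate. Select one candidate containing a shortest such segment. This selects at most $M^2$ lines.

To verify the supply requirement, we show by induction that $\sigma(X)$ is at least the number of blocks of the level of $X$ that lie in $X$. This is clear at level $0$. In the induction step, the occurrences of a child $Y$ in selected lines correspond to distinct blocks in $Y$. So there are at most $\sigma(Y)$ of them. Also, a block with $j$ sub-blocks accounts for $j$ units of the supply of the children, and its candidate removes at most $j-1$. Hence we have defined a plan.

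**Step 3: bounding the estimates.**

*Claim 1.* We always have $\mathrm{est}_a\le8\rho u_a$.

*Proof of the claim.* For $g_{\text{time}}$, use (E3). For $f_{\text{time}}$, let $c=c_a$, and let the home $X$ have level $j$. We show that $X$ contains a stop within distance $3e_c$ of $c$, and that the children of $X$ have diameter at most $u_a$.

Suppose first that there is a stop at $c$. This is the case if $c$ is bad or $e_c=0$. Then $j=1$ or $\Delta_{j-1}<r_a$, and both statements hold.

Otherwise, let $i=\mathrm{lev}(e_c)$. As $c$ is not bad, its cell of level $i$ contains a stop within distance $3e_c$ of $c$.

- If $j>i$, then this stop lies in $X$. The child containing $c$ is occupied, so $\Delta_{j-1}<r_a$.
- If $j=i$, then this stop lies in $X$, and $\Delta_{j-1}<e_c$.
- If $j<i$, then $X$ is occupied and has diameter less than $e_c$.

Now let $Y$ be the child containing such a stop. Both $\bar d(s_a,Y)$ and $\bar d(Y,t_a)$ are at most $r_a+3e_c+u_a\le4u_a$. Apply (E1). ◇

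*Claim 2.* With probability at least $1-6\delta$, we have $\mathrm{est}_a\le\mathrm{OPT}_a+26\delta\rho u_a$.

*Proof of the claim.* If $u_a=0$, use Claim 1. If $a$ walks directly under $B$, use (E3). Otherwise, let $a$ board at $x$ and leave at $y$, and let $i=\mathrm{lev}(u_a)$. Consider three events:

1. $u_a$ is clear;
2. $x$ and $y$ survive;
3. the stops of $B$ from $x$ to $y$ lie in one window of level $i$, and in the cell of level $i$ that contains $c_a$.

The first two fail with probability at most $\delta$ and $4\delta$. By (1), we have $\pi_B(x,y)\le2\rho u_a$ and
$$d(c_a,x)+\pi_B(x,y)\le u_a+\rho\,\mathrm{OPT}_a\le3\rho^2u_a .$$
Fix any $\theta$ for which $u_a$ is clear, so that $\Delta_i\ge Ku_a$. Apply Lemma 2 to the consecutive pairs in the sequence $c_a,x,\dots,y$. Together with the random shift of the windows, this shows that the third event fails with probability at most $(3c_0D\rho^2+2\rho)/K\le\delta$.

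Assume that all three events occur. Then the home of $a$ has level $j\le i$.

If $j<i$, which is possible only for $f_{\text{time}}$, then $r_a\le\Delta_j\le u_a/K$. Any occupied child in (E1) gives $\mathrm{est}_a\le2\rho(r_a+\Delta_j)\le\delta\rho u_a$.

If $j=i$, then $x$ and $y$ belong to one block of level $i$ in the home. By Lemma 8, they are within time $2\delta u_a$ of the heads of portals of this block. Let $Y$ and $Y'$ be the children containing these portals. Their diameters are at most $\delta u_a$, so
$$\bar d_a(s_a,Y)+\bar d_a(Y',t_a)\le d_a(s_a,x)+d_a(y,t_a)+6\delta\rho u_a.$$
If the two portals coincide, apply (E1). Otherwise, by (2), some selected line has a segment from $Y$ to $Y'$ of length at most
$$(1+6\delta)\bigl(\pi_B(x,y)+4\delta u_a\bigr)\le\pi_B(x,y)+20\delta\rho u_a.$$
Apply (E2). ◇

The two claims give $\mathbb E[\mathrm{est}_a]\le\mathrm{OPT}_a+74\delta\rho u_a$. By (1), the expected value of the plan is at most $(1+1036\,\delta\rho^2)\mathrm{OPT}\le(1+\varepsilon/2)\mathrm{OPT}$. ∎

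*Proof of Theorem 7.* Sample $\theta$ and the cells, compute a best plan by Lemma 10, and turn it into a route by Lemma 9. The excess of its cost over $\mathrm{OPT}$ is nonnegative. By Lemma 11, its expectation is at most $\varepsilon\,\mathrm{OPT}/2$. Markov's inequality completes the proof. ∎

### 4.4 The Dichotomy

Let $\mathcal M$ be a class of metric spaces, such as the Euclidean plane alone or all tree metrics. A network is *modelled on* $\mathcal M$ if its bus metric embeds into a member of $\mathcal M$ with distortion at most $4$, where scaling is allowed.

**Theorem 12.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Fix a class $\mathcal M$, a rational $\rho>1$, and one of the two objectives. Then MBSP with speed ratio $\rho$ on networks modelled on $\mathcal M$ has a randomized PTAS if and only if $\mathcal M$ has bounded doubling dimension. For $\rho\ge\rho_0:=8c^2$, with $c$ from Theorem 5, the same holds for $\rho$-proportional agents.*

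*Proof.* ($\Leftarrow$) The networks have bounded doubling dimension, so Theorem 7 applies.

($\Rightarrow$) Suppose that the dimension is unbounded. As in Lemma 1, members of $\mathcal M$ contain arbitrarily large sets whose pairwise distances lie in an interval $(r/2,2r]$. By Ramsey's theorem, they contain arbitrarily large sets whose distances differ by a factor of at most $2$. Hence every $K_{2,N}$ with unit bus weights is modelled on $\mathcal M$. Apply Proposition 3, or Theorem 5 for proportional agents. ∎

Since Theorem 5 works on any given network, we can also treat families that are not closed under any operation.

**Corollary 13.** *Let $\mathcal N$ be an infinite family of networks. Fix $\rho$ and one of the two objectives.*

1. *If $D=o(\log\log n/\log\log\log n)$ on $\mathcal N$, then there is a randomized PTAS for speed ratio $\rho$.*
2. *If $D/\log\log n$ is unbounded on $\mathcal N$ and $\rho\ge\rho_0$, then there is none even for $\rho$-proportional agents, unless 3-SAT has circuits of size $2^{m^{o(1)}}$ for infinitely many input lengths $m$.*

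*Proof.* (1) The first factor of the running time in Theorem 7 is $2^{2^{O(D\log 2D)}}=n^{o(1)}$.

(2) Take a sequence of networks on which $D/\log\log n$ tends to infinity. By Lemma 1 and Theorem 5, each of them encodes all formulas of some length $m=2^{\Omega(D)}$ with a gap of at least $2$. Here $n=2^{m^{o(1)}}$. Hard-wire the network and, after amplification, the random bits of the scheme. ∎

## 5 Minimizing Time on General Networks

The gap in Theorem 5 relies on a tight budget of stops. We now show that, for fixed $\rho$, it disappears on every network once the budget is increased by a constant factor. Let $W=\sum_ad_a(s_a,t_a)$ be the total travel time without a bus.

**Theorem 14.** *Fix $\rho$ and $\varepsilon$. On arbitrary networks with speed ratio $\rho$, one can compute in deterministic polynomial time:*

1. *for either objective, a route with $O(k\log(2\rho/\varepsilon))$ stops and cost at most $(1+\varepsilon)\mathrm{OPT}$;*
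2. *for $g_{\text{time}}$, a route with $k$ stops and cost at most $(1+\varepsilon)\mathrm{OPT}+(W-\mathrm{OPT})/e$.*

By Proposition 3, the constant $1/e$ cannot be lowered for any $\rho>1$, unless $\mathrm P=\mathrm{NP}$. The proof rests on the fact that a route can be broken into pieces of constant size at almost no loss.

**Lemma 15.** *For every $\delta\in(0,1/6]$ there is an integer $q$ with the following property. For every route $B$ with $k$ stops in an instance of speed ratio $\rho$, there is a family $\mathcal F$ of routes, with at most $q$ stops each and at most $(1+\delta)k$ stops in total, such that*
$$\sum_a\min_{P\in\mathcal F}\mathrm{cost}_a(P)\le(1+10\delta\rho)\sum_a\mathrm{cost}_a(B).$$

*Proof.* Form the blocks and portals of $B$ as in Section 4.1, using only windows and no cells. Here $K$ is the least power of two with $K\ge1/\delta^2$. Lemma 8 still holds. Let $b=\lceil1/\delta\rceil+1$ and $q=b\beta$.

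Working upwards, we give each block an *open set* of fewer than $b$ of its stops, including its head. At level $0$, this is the stop itself. For a higher block, first output the open sets of its sub-blocks that are not portals. Then let $R$ be the union of the open sets of its portals.

- If $|R|<b$, then $R$ is the new open set.
- Otherwise, output $R$, and let the new open set consist of the head alone.

At the end, output the open sets of level $h$. The output sets, each ordered as in $B$, form $\mathcal F$.

Each set has at most $q$ stops. Every stop lies in some set, and the heads of the portals of any block lie in a common set. A stop is duplicated only when a set of size at least $b$ is output. So the total size $k'$ satisfies $k'\le k+k'/b$, which gives $k'\le(1+\delta)k$.

Agents that walk directly lose nothing. Consider an agent that rides from $x$ to $y$ in time $u$. By using only the stop $x$, it loses at most $\rho u$. Suppose $u>0$. With probability at least $1-\delta-1/K\ge1-2\delta$, the number $u$ is clear and $x$ and $y$ lie in one block of level $\mathrm{lev}(u)$. By Lemma 8, the agent can then replace $x$ and $y$ by heads of portals within time $2\delta u$. This loses at most $4\delta u(\rho+1)\le8\delta\rho u$.

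The expected loss is thus at most $10\delta\rho u\le10\delta\rho\,\mathrm{cost}_a(B)$. Hence some outcome satisfies the lemma. ∎

*Proof of Theorem 14.* Let $\delta=\varepsilon/(22\rho^2)$, and take $q$ from Lemma 15. If $k\le q/\delta$, use exhaustive search.

Otherwise, give each agent a baseline cost $b_a$. For $g_{\text{time}}$, let $b_a=d_a(s_a,t_a)$. For $f_{\text{time}}$, let $b_a$ be the cost under a route through the $k$-median solution $S$ of Section 4.2. For a family $\mathcal G$ of routes, define
$$\Psi(\mathcal G)=\sum_a\min\Bigl\{b_a,\ \min_{P\in\mathcal G}\mathrm{cost}_a(P)\Bigr\}.$$
The concatenation of $\mathcal G$, followed by $S$ in the case of $f_{\text{time}}$, costs at most $\Psi(\mathcal G)$. Since $b_a\le2\rho r_a$, inequality (1) gives $\Psi(\emptyset)\le28\rho^2\mathrm{OPT}$.

Start with $\mathcal G=\emptyset$. Repeatedly add a route with at most $q$ stops that maximizes the decrease of $\Psi$ per stop. Let $\mathcal F$ be the family that Lemma 15 gives for an optimal route, and let $\Psi^*=(1+10\delta\rho)\mathrm{OPT}$. The decreases offered by the individual members of $\mathcal F$ sum to at least $\Psi(\mathcal G)-\Psi^*$. So each step gains at least $(\Psi(\mathcal G)-\Psi^*)/((1+\delta)k)$ per stop. After $t$ stops have been added,
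$$\Psi(\mathcal G)\le\Psi^*+e^{-t/((1+\delta)k)}\bigl(\Psi(\emptyset)-\mathrm{OPT}\bigr).$$

For part 1, the last term is at most $\varepsilon\,\mathrm{OPT}/2$ once $t=O(k\log(2\rho/\varepsilon))$ stops have been added.

For part 2, halt as soon as $t>k-q$. Then $(1-\delta)k\le t\le k$, and the exponential factor is at most $1/e+\delta$. Since $\Psi(\emptyset)=W\le\rho^2\mathrm{OPT}$, the cost is at most $(1+11\delta\rho^2)\mathrm{OPT}+(W-\mathrm{OPT})/e$. ∎

## 6 Conclusion

For approximating travel time, differences between the agents do no harm as long as all speeds are within a constant factor of each other. In the sense of Theorem 12, the existence of an approximation scheme then depends only on the doubling dimension of the network.

Several questions remain. Our scheme is randomized and far from practical, and it would be useful to reduce its doubly exponential dependence on $1/\varepsilon$. The constant $\rho_0$ is large, and we do not know whether the dichotomy for proportional agents holds for every $\rho>1$. Corollary 13 leaves a gap of $\log\log\log n$. Finally, the time objectives of [7] do not charge for driving an empty bus, and our algorithms use this when they concatenate partial routes. It is open whether Theorem 7 survives a bound on the total length of the route.
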